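# Tauberian Theorems for the Halpern–Tseng Method for Pseudomonotone Variational Inequalities without Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the self-adaptive Halpern–Tseng method, with anchoring parameters $\alpha_n$, for a solvable variational inequality whose operator is pseudomonotone and Lipschitzian but need not be weakly continuous. In every 2-uniformly convex and uniformly smooth Banach space, weak convergence of the projected iterates forces strong convergence to the generalized projection of the anchor onto the solution set. In Hilbert spaces and in $\ell_p$, $1<p<2$, we characterize strong convergence by the fluctuations of the iterates. In these spaces $\|x_{n+1}-x_n\|=O(\alpha_n)$ is sufficient. A Hilbert space example with $\alpha_n\sim 1/(2n)$ shows that this bound cannot be relaxed by any factor tending to infinity.

**Keywords:** pseudomonotone variational inequality, Halpern iteration, Tauberian condition, Banach space, strong convergence

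## 1 Introduction

Given a closed convex subset $C$ of a real Banach space $E$ and an operator $F:E\to E^*$, we consider the problem of finding $z\in C$ with
$$\langle Fz,y-z\rangle\ge 0\qquad\forall y\in C. \tag{1.1}$$
We write $\Gamma$ for its solution set.

For a monotone $L$-Lipschitzian operator on a Hilbert space, Tseng [12] proved weak convergence of the scheme
$$y_n=P_C(x_n-\tau Fx_n),\qquad x_{n+1}=y_n+\tau(Fx_n-Fy_n),\qquad 0<\tau<1/L. \tag{1.2}$$
Shehu [10] extended it to 2-uniformly convex and uniformly smooth spaces, and obtained strong convergence by anchoring in the manner of Halpern [8].

For pseudomonotone operators, Vuong [13], Shehu, Dong and Jiang [11], and Boţ, Csetnek and Vuong [4] proved convergence of extragradient-type methods when $F$ is sequentially weakly continuous. This hypothesis ensures that weak limits of approximate solutions are solutions. The argument in [4] needs only the weaker property that $x_n\rightharpoonup z$ implies $\|Fz\|\le\liminf\|Fx_n\|$.

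In 2023, Chang, Liu and Yan [7] stated a strong convergence theorem for a self-adaptive Halpern–Tseng method (Algorithm 3.4 below) with no hypothesis of this kind. However, the proof of [7, Lemma 3.7] uses the inequality $\langle Fx_n,x-x_n\rangle\le\langle Fx,x-x_n\rangle$, which requires monotonicity.

Instead of restoring a hypothesis on $F$, we keep the assumptions of [7] and ask: *how little regularity of the iterates themselves forces the stated conclusion?* Let $x^*=\Pi_\Gamma x_1$. Under Assumptions 3.1–3.3 we prove the following.

1. $x_n\to x^*$ if and only if $\{y_n\}$ converges weakly (Theorem 3.8). The weak limit is not assumed to be a solution.
2. If $E$ has a weakly sequentially continuous duality mapping of power gauge, then $x_n\to x^*$ if and only if $x_{n+1}-x_n\to0$ and, for each $\varepsilon>0$, the number of $\varepsilon$-jumps is uniformly bounded over index intervals on which $\sum\alpha_n\le1$ (Theorem 3.10). In particular, $\|x_{n+1}-x_n\|=O(\alpha_n)$ suffices.
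3. In the spaces of item 2, if $x_n-y_n\to0$, then the closed convex hull of the weak cluster points contains a solution (Theorem 3.13).
4. In a Hilbert space, with $\alpha_n\sim1/(2n)$, the bound $O(\alpha_n)$ is optimal and the convex hull in item 3 cannot be omitted (Theorem 3.15). Thus [7, Lemma 3.7 and Theorem 3.8] do need a further hypothesis.

The conditions on the iterates are modelled on those of Tauber, Hardy, Littlewood and Schmidt in summability theory [9]. Bruck [6] used a Tauberian argument for iterates of nonexpansive mappings. Our proof of item 2 borrows limit curves from stochastic approximation [3] and, from the theory of attractors [2], the idea of deducing compactness from an energy relation. To our knowledge, items 1–3 are new.

## 2 Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. Hence $E$ is reflexive, and the normalized duality mapping $J:E\to E^*$ is a bijection that is uniformly continuous on bounded sets. Put
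$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$
For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ on $K$.

**Lemma 2.1** [14] There are constants $\mu\ge1$ and $k_0>0$ such that, for all $x,y\in E$,
$$\mu^{-1}\|x-y\|^2\le\phi(x,y)\le2k_0^2\|Jx-Jy\|^2,\qquad \|x-y\|\le\mu\|Jx-Jy\|.$$
Here $k_0$ is the 2-uniform smoothness constant of $E^*$.

**Lemma 2.2** [1] Let $w,x,x'\in E$.

(a) A point $y\in K$ equals $\Pi_Kx$ if and only if $\langle Jy-Jx,v-y\rangle\ge0$ for all $v\in K$.

(b) The function $\phi(w,J^{-1}(\cdot))$ is convex, and $\phi(w,x)\le\phi(w,x')+2\langle Jx-Jx',x-w\rangle$.

**Definition 2.3** $F$ is *pseudomonotone on $C$* if, for $x,y\in C$, the inequality $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. By contraposition, the same implication then holds with both inequalities strict.

**Lemma 2.4** [16] Let $F$ be continuous and pseudomonotone on a nonempty closed convex set $C$. A point $z\in C$ solves (1.1) if and only if $\langle Fv,v-z\rangle\ge0$ for all $v\in C$. The solution set is closed and convex, and it is nonempty if $C$ is bounded.

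**Lemma 2.5** [15] Suppose $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$ for large $n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.

**Definition 2.6** $E$ has *property (W)* if, for some $p\in(1,\infty)$, the mapping $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$, is weakly sequentially continuous.

Hilbert spaces and the spaces $\ell_p$, $1<p<2$, have property (W) [5]. Assume (W) and put $q=p/(p-1)$. If $v_k\rightharpoonup\xi$ and $\|v_k\|\to r$, then $Jv_k\rightharpoonup\eta$, where $\eta=r^{2-p}J_p\xi$ for $r>0$ and $\eta=0$ for $r=0$. We call
$$\kappa=(r^p-\|\xi\|^p)^{1/p},\qquad \beta=(r^q-\|\eta\|^q)^{1/q}$$
the *defects* of $\{v_k\}$.

**Lemma 2.7** In this situation $\kappa\beta=r^2-\langle\eta,\xi\rangle$, and
$$\beta=0\iff\kappa=0\iff v_k\to\xi .$$
If $r',\eta',\beta'$ belong to a second such sequence, then
$$\kappa(\beta'-\beta)\le\tfrac12(r'^2-r^2)-\langle\eta'-\eta,\xi\rangle. \tag{2.1}$$

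**Proof:** The case $r=0$ is trivial. For $r>0$ we have $\|\eta\|^q=r^{q-p}\|\xi\|^p$ and $\langle\eta,\xi\rangle=r^{2-p}\|\xi\|^p$. Hence $\beta=r^{2-p}\kappa^{p-1}$, which gives the identity and the first equivalence. The second equivalence follows from uniform convexity. By Hölder's inequality in $\mathbb R^2$,
$$\langle\eta',\xi\rangle+\beta'\kappa\le\|\eta'\|\|\xi\|+\beta'\kappa\le r'r\le\tfrac12(r'^2+r^2).$$
Subtracting $\langle\eta,\xi\rangle+\beta\kappa=r^2$ gives (2.1). ∎

## 3 Main Results

The following assumptions are in force throughout this section.

**Assumption 3.1** $E$ is 2-uniformly convex and uniformly smooth, and $C\subset E$ is nonempty, closed and convex.

**Assumption 3.2** $F:E\to E^*$ is $L$-Lipschitzian and pseudomonotone on $C$, and $\Gamma\ne\emptyset$.

**Assumption 3.3** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The number $\sigma>0$ satisfies $2\mu k_0^2\sigma^2<1$.

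**Algorithm 3.4** [7] Choose $x_1\in E$ and $\tau_1>0$, and repeat the following steps for $n\ge1$.

**Step 1** $\;y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n)$.

**Step 2** $\;z_n=J^{-1}\big(Jy_n+\tau_n(Fx_n-Fy_n)\big)$, and
$$\tau_{n+1}=\min\Big\{\tau_n,\frac{\sigma\|x_n-y_n\|}{\|Fx_n-Fy_n\|}\Big\},$$
with $\tau_{n+1}=\tau_n$ if $Fx_n=Fy_n$.

**Step 3** $\;x_{n+1}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jz_n\big)$.

In the notation of [7], $\tau_n=m/\lambda_n$ and $\sigma=m\theta/(2\mu k_0)$, and the range allowed there is $2\mu k_0^2\sigma^2<1/4$. We omit the stopping test, so the sequences are infinite. Write
$$u=x_1,\qquad x^*=\Pi_\Gamma u,\qquad d_n=\|x_n-y_n\|,\qquad A(m,n)=\sum_{m\le j<n}\alpha_j .$$
A point $w\in C$ is called *admissible at $n$* if $\langle Fy_n,y_n-w\rangle\ge0$. By Lemma 2.4, solutions are admissible at every $n$.

The first lemma is the usual estimate (compare [7, Lemma 3.6]), written for admissible points in place of solutions.

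**Lemma 3.5** The sequences $\{x_n\},\{y_n\},\{z_n\}$ are bounded, and $d_n\to0$ if and only if $x_{n+1}-x_n\to0$. There are $c>0$ and $n_0$ such that, whenever $w$ is admissible at $n\ge n_0$,
$$\phi(w,x_{n+1})\le\phi(w,x_n)+2\alpha_n\langle Ju-Jz_n,x_{n+1}-w\rangle \tag{3.1}$$
and
$$\phi(w,x_{n+1})\le(1-\alpha_n)\phi(w,x_n)+\alpha_n\big(2\langle Ju-Jw,y_n-w\rangle+M_w\alpha_n\big)-\tfrac c4d_n^2, \tag{3.2}$$
where $M_w$ does not depend on $n$.

**Proof:** The steps are nonincreasing and at least $\min\{\tau_1,\sigma/L\}$, so $\tau_n/\tau_{n+1}\to1$. Lemma 2.2(a) gives
$$\langle Jy_n-Jx_n+\tau_nFx_n,w-y_n\rangle\ge0\qquad\forall w\in C. \tag{3.3}$$
If $w$ is admissible, it follows that $\langle Jz_n-Jx_n,w-y_n\rangle\ge0$. Therefore
$$\begin{aligned}\phi(w,z_n)-\phi(w,x_n)&=\phi(y_n,z_n)-\phi(y_n,x_n)-2\langle Jz_n-Jx_n,w-y_n\rangle\\&\le\Big(2k_0^2\sigma^2\frac{\tau_n^2}{\tau_{n+1}^2}-\frac1\mu\Big)d_n^2\le-c\,d_n^2\end{aligned}\tag{3.4}$$
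for $n\ge n_0$, with suitable $c$ and $n_0$. Enlarge $n_0$ so that $\alpha_n\le1/2$ for $n\ge n_0$.

By convexity, $\phi(x^*,x_{n+1})\le\max\{\phi(x^*,u),\phi(x^*,x_n)\}$ for $n\ge n_0$. Thus $\{x_n\}$ is bounded, and by (3.4) so are $\{z_n\}$, $\{d_n\}$ and $\{y_n\}$. Lemma 2.1 now gives a constant $M$ with
$$\|x_{n+1}-z_n\|\le M\alpha_n,\qquad\|z_n-y_n\|\le Md_n. \tag{3.5}$$
So $d_n\to0$ implies $x_{n+1}-x_n\to0$. Conversely, if $x_{n+1}-x_n\to0$, then $z_n-x_n\to0$. Uniform continuity of $J$ and (3.4) with $w=x^*$ then give $d_n\to0$.

Lemma 2.2(b) with $x=x_{n+1}$ and $x'=z_n$, together with (3.4), gives (3.1). Taking instead $Jx'=\alpha_nJw+(1-\alpha_n)Jz_n$, we obtain
$$\phi(w,x_{n+1})\le(1-\alpha_n)\phi(w,x_n)-\tfrac c2d_n^2+2\alpha_n\langle Ju-Jw,x_{n+1}-w\rangle .$$
By (3.5), replacing $x_{n+1}$ by $y_n$ in the last term costs $O(\alpha_n^2+\alpha_nd_n)$, which is at most $\frac c4d_n^2+M_w\alpha_n^2$. This proves (3.2). ∎

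**Lemma 3.6** If $\{x_n\}$ is relatively compact in norm, then $x_n\to x^*$.

**Proof:** Put
$$b_n=2\langle Ju-Jx^*,y_n-x^*\rangle+M_{x^*}\alpha_n-\frac{c\,d_n^2}{4\alpha_n}.$$
Suppose that $b_n\ge\delta>0$ along a subsequence. Then $d_n\to0$ along it, and along a further subsequence $x_n$ and $y_n$ converge in norm to some $z\in C$. Passing to the limit in (3.3) shows that $z\in\Gamma$. Hence $\langle Ju-Jx^*,z-x^*\rangle\le0$, contradicting $b_n\ge\delta$. So $\limsup b_n\le0$, and Lemma 2.5 applies to (3.2). ∎

It remains to obtain compactness. The key observation is that near any point $z\in C$, solution or not, there are points that are admissible as long as $y_n$ stays weakly close to $z$.

**Lemma 3.7** Let $z\in C$. If $z\in\Gamma$, put $v=z$. Otherwise let $v\in C$ be any point with $\langle Fv,z-v\rangle>0$; such a point exists by Lemma 2.4. For $\varepsilon\in(0,1]$ put $w_\varepsilon=(1-\varepsilon)z+\varepsilon v$. Then there is a weakly open set $U\ni z$, depending on $\varepsilon$, such that
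$$\langle Fy,y-w_\varepsilon\rangle\ge0\qquad\forall y\in U\cap C.$$

**Proof:** If $z\in\Gamma$, take $U=E$. Otherwise we have $\langle Fw_\varepsilon,z-v\rangle>0$. For $\varepsilon=1$ this is the choice of $v$. For $\varepsilon<1$ it follows from the strict form of Definition 2.3, because $w_\varepsilon-v=(1-\varepsilon)(z-v)$. Since $z-w_\varepsilon=\varepsilon(z-v)$, the half-space $U=\{y:\langle Fw_\varepsilon,y-w_\varepsilon\rangle>0\}$ contains $z$. Pseudomonotonicity gives the inequality on $U\cap C$. ∎

**Theorem 3.8** Under Assumptions 3.1–3.3, the following are equivalent.

(a) $x_n\to x^*$ in norm.

(b) $\{y_n\}$ converges weakly.

(c) $y_{n_k}-y_{m_k}\rightharpoonup0$ whenever $m_k\le n_k$, $m_k\to\infty$ and $A(m_k,n_k)\le1$.

**Proof:** By Lemma 3.5, (a) implies (b). Clearly (b) implies (c).

Assume (c). By cutting index intervals into a bounded number of parts, we may replace the bound 1 in (c) by any constant. Any subsequence of the indices has a further subsequence $\{n_k\}$ with $y_{n_k}\rightharpoonup z\in C$. We show that $x_{n_k}\to z$.

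Fix $T>0$ and $\varepsilon\in(0,1]$, and take $w_\varepsilon$ from Lemma 3.7. For large $k$ choose $m_k$ with $T\le A(m_k,n_k)\le T+1$. Then $m_k\to\infty$, and $y_{j_k}\rightharpoonup z$ for every choice of $j_k\in[m_k,n_k]$. Hence each weak neighbourhood of $z$ contains all $y_j$ with $m_k\le j\le n_k$ once $k$ is large. In particular, $w_\varepsilon$ is admissible at these indices. Iterating (3.2) from $m_k$ to $n_k$ gives
$$\limsup_k\phi(w_\varepsilon,x_{n_k})\le e^{-T}\sup_n\phi(w_\varepsilon,x_n)+2|\langle Ju-Jw_\varepsilon,z-w_\varepsilon\rangle| .$$
Let $T\to\infty$ and then $\varepsilon\to0$. Since $w_\varepsilon\to z$, Lemma 2.1 gives $x_{n_k}\to z$. Thus $\{x_n\}$ is relatively compact, and Lemma 3.6 gives (a). ∎

Condition (c) holds if $\|y_{n+1}-y_n\|=o(\alpha_n)$. To pass from $o$ to $O$, we must let the weak limit move along the index interval.

For $\varepsilon>0$, let $N(\varepsilon)$ be the supremum of the integers $N\ge0$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with
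$$A(i_1,j_N)\le1,\qquad\|x_{j_h}-x_{i_h}\|\ge\varepsilon\quad(1\le h\le N).$$
We call these intervals $[i_h,j_h]$ *$\varepsilon$-jumps*. For $i\le j$ put $\Delta(i,j)=\|x_j-x_i\|+A(i,j)$. This defines a metric on the indices.

**Lemma 3.9** Suppose that $x_{n+1}-x_n\to0$ and that $N(\varepsilon)<\infty$ for all $\varepsilon>0$. Let $m_k<n_k$, $m_k\to\infty$ and $A(m_k,n_k)\le1$. Then there are nondecreasing surjections $j_k:[0,1]\to\{m_k,\dots,n_k\}$ such that
$$\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \sup_{0\le t-s\le\delta}\Delta(j_k(s),j_k(t))=0. \tag{3.6}$$

**Proof:** Fix $k$ and an integer $l\ge1$. Put $i_0=m_k$. While $i_h<n_k$, let $i_{h+1}$ be the first $j\in(i_h,n_k]$ with $\Delta(i_h,j)\ge1/l$, or $n_k$ if there is none.

Every piece $[i_h,i_{h+1}]$ except the last is a $1/(2l)$-jump or satisfies $A(i_h,i_{h+1})\ge1/(2l)$. So the number $H_{l,k}$ of pieces is at most $H_l=N(1/(2l))+2l+1$. Each piece has $\Delta$-diameter at most $2/l+2\delta_k$, where $\delta_k=\sup_{j\ge m_k}\Delta(j,j+1)\to0$.

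Let $\theta_{l,k}$ be affine on each piece, with $\theta_{l,k}(i_h)=h/H_{l,k}$. Then $\theta_k=\sum_{l\ge1}2^{-l}\theta_{l,k}$ is an increasing homeomorphism of the real interval $[m_k,n_k]$ onto $[0,1]$. Put $j_k(t)=\lfloor\theta_k^{-1}(t)\rfloor$. If $0\le t-s<2^{-l}/H_l$, then $\theta_k^{-1}([s,t])$ contains no whole piece, so it is covered by at most two adjacent pieces. Hence $\Delta(j_k(s),j_k(t))\le4/l+4\delta_k$. ∎

**Theorem 3.10** Let Assumptions 3.1–3.3 hold and let $E$ have property (W). Then $x_n\to x^*$ in norm if and only if
$$x_{n+1}-x_n\to0\qquad\text{and}\qquad N(\varepsilon)<\infty\quad\text{for every }\varepsilon>0. \tag{3.7}$$

**Proof:** Every convergent sequence satisfies (3.7). Conversely, assume (3.7), so that $d_n\to0$ by Lemma 3.5.

Consider all sequences $n_k\to\infty$ for which $x_{n_k}$ converges weakly and $\|x_{n_k}\|$ converges. Let $\beta^*<\infty$ be the supremum of their defects $\beta$. We show that each such defect is at most $\beta^*/e$. It follows that $\beta^*=0$, so $\{x_n\}$ is relatively compact by Lemma 2.7, and Lemma 3.6 finishes the proof.

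**Step 1: a limit curve.** Fix such a sequence $\{n_k\}$. Let $m_k$ be the least index with $A(m_k,n_k)\le1$. Then $m_k\to\infty$ and $A(m_k,n_k)\to1$. Take $j_k$ from Lemma 3.9. A diagonal argument over rational $t$, followed by (3.6), gives a subsequence along which, for all $t\in[0,1]$,
$$x_{j_k(t)}\rightharpoonup\xi(t),\qquad\|x_{j_k(t)}\|\to r(t),\qquad A(m_k,j_k(t))\to a(t).$$
Let $\eta(t),\kappa(t),\beta(t)$ be the corresponding quantities from Section 2. By (3.6), weak lower semicontinuity of the norms and uniform continuity of $J$, all six functions are norm continuous. The function $a$ is nondecreasing, with $a(0)=0$ and $a(1)=1$. Also $\xi(t)\in C$, because $d_n\to0$. Since $\beta(0)\le\beta^*$, it suffices to prove
$$\beta(1)\le\beta(0)/e. \tag{3.8}$$

**Step 2: the energy inequality.** For $w\in C$ define the continuous function
$$\Phi_w(t)=\tfrac12r(t)^2-\langle\eta(t),w\rangle-\int_0^t\big(\langle Ju,\xi-w\rangle+\langle\eta,w\rangle-r^2\big)\,da .$$
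It depends affinely on $w$. We claim:

(∗) If $U$ is weakly open, $\langle Fy,y-w\rangle\ge0$ on $U\cap C$, and $I$ is a compact interval with $\xi(I)\subset U$, then $\Phi_w$ is nonincreasing on $I$.

By (3.6), $t_k\to t$ implies $y_{j_k(t_k)}\rightharpoonup\xi(t)$. By compactness of $I$, the point $w$ is therefore admissible at every index in $j_k(I)$ for large $k$. Take $s<t$ in $I$ and sum (3.1) over $j_k(s)\le j<j_k(t)$. Since $z_j-x_j\to0$ and $x_{j+1}-x_j\to0$, we get
$$\tfrac12\phi(w,x_{j_k(t)})-\tfrac12\phi(w,x_{j_k(s)})\le\sum_j\alpha_j\big(\langle Ju,x_j-w\rangle+\langle Jx_j,w\rangle-\|x_j\|^2\big)+o(1).$$
By (3.6), for large $k$ the bracket is nearly constant over the indices belonging to each part of a fine partition of $[s,t]$. So the sum converges to the Stieltjes integral over $[s,t]$, and (∗) follows.

On the set where $\beta>0$, put $\psi=\log\beta+a$. Fix $s$ in this set. For $w=\xi(s)$, the integrand in $\Phi_w$ equals $-\kappa(s)\beta(s)$ at $s$, by Lemma 2.7. Using (2.1) and $\beta(t)-\beta(s)\ge\beta(s)\log(\beta(t)/\beta(s))$, we obtain, as $t\downarrow s$,
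$$\kappa(s)\beta(s)\big(\psi(t)-\psi(s)\big)\le\Phi_{\xi(s)}(t)-\Phi_{\xi(s)}(s)+o(1)\big(a(t)-a(s)\big). \tag{3.9}$$

We shall twice use an elementary fact: a continuous function $f$ on an interval is nonincreasing if, for each $s$, we have $f(t)\le f(s)$ for all $t>s$ sufficiently close to $s$.

**Step 3: away from $\Gamma$.** Suppose $\beta(s_0)>0$ and $\xi(s_0)\notin\Gamma$. Choose $v\in C$ and a compact interval $I$, which is a neighbourhood of $s_0$ in $[0,1]$, such that $\beta>0$ and $\langle Fv,\xi-v\rangle>0$ on $I$. By (∗) with $U=\{y:\langle Fv,y-v\rangle>0\}$, the function $\Phi_v$ is nonincreasing on $I$.

Let $s\in I$ and $\varepsilon\in(0,1)$. By Lemma 3.7 with $z=\xi(s)$ and by (∗), the function $(1-\varepsilon)\Phi_{\xi(s)}+\varepsilon\Phi_v$ is nonincreasing near $s$. Thus, for $t\in I$ slightly larger than $s$,
$$\Phi_{\xi(s)}(t)-\Phi_{\xi(s)}(s)\le\frac{\varepsilon}{1-\varepsilon}\big(\Phi_v(s)-\Phi_v(t)\big).$$
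Given $\delta>0$, choose $\varepsilon$ with $\varepsilon/(1-\varepsilon)=\delta\kappa(s)\beta(s)$. Then (3.9) yields
$$\psi(t)-\psi(s)\le\delta\big(\Phi_v(s)-\Phi_v(t)\big)+\delta\big(a(t)-a(s)\big)$$
for $t\in I$ slightly larger than $s$. So $\psi+\delta(\Phi_v-a)$ is nonincreasing on $I$. Letting $\delta\to0$ shows that $\psi$ is nonincreasing on $I$.

**Step 4: conclusion.** Consider any interval on which $\beta>0$, and let $\delta>0$. For each $s$ in it, we have $(\psi-\delta a)(t)\le(\psi-\delta a)(s)$ for $t$ slightly larger than $s$. If $\xi(s)\notin\Gamma$, this follows from Step 3. If $\xi(s)\in\Gamma$, it follows from (3.9), because $\Phi_{\xi(s)}$ is nonincreasing by (∗). Letting $\delta\to0$, we see that $\psi$ is nonincreasing on the interval.

If $\beta(1)=0$, then (3.8) is trivial. If $\beta(1)>0$, then $\beta$ has no zero, since $\psi(t)$ would tend to $-\infty$ as $t$ decreases to the last zero. Hence $\psi(1)\le\psi(0)$, which is (3.8). ∎

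**Corollary 3.11** Let Assumptions 3.1–3.3 hold and let $E$ have property (W). Each of the following conditions implies $x_n\to x^*$ in norm.

(a) $x_{n_k}-x_{m_k}\to0$ whenever $m_k\le n_k$, $m_k\to\infty$ and $A(m_k,n_k)\to0$.

(b) $\|x_{n+1}-x_n\|=O(\alpha_n)$.

(c) $\|x_n-y_n\|=O(\alpha_n)$.

**Proof:** By (3.5), (c) implies (b), and clearly (b) implies (a). Condition (a) gives $x_{n+1}-x_n\to0$. It also gives, for each $\varepsilon>0$, numbers $n_1$ and $\delta>0$ such that every $\varepsilon$-jump $[i,j]$ with $i\ge n_1$ has $A(i,j)\ge\delta$. Hence $N(\varepsilon)\le n_1+1/\delta$. ∎

We next show that admissible points can bound the number of jumps.

**Lemma 3.12** Suppose that $d_n\to0$ and that $v\in C$ is admissible at all large $n$. Suppose also that for each $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$ with $\|x_n-v\|\ge\varepsilon$, every $w\in C$ with $\|w-v\|\le\delta$ is admissible at $n$. Then $N(\varepsilon)<\infty$ for all $\varepsilon>0$.

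**Proof:** We bound $N(6\varepsilon)$. Only boundedly many jumps in a family start before a given index, so we may consider large indices only, where $\|x_{n+1}-x_n\|\le\varepsilon$.

At one end of a $6\varepsilon$-jump the iterate is at distance at least $3\varepsilon$ from $v$. Move from that end towards the other until the displacement first reaches $\varepsilon$. This gives a subinterval $[i,j]$ with $\|x_j-x_i\|\ge\varepsilon$ and $\|x_n-v\|\ge\varepsilon$ for $i\le n\le j$.

Fix $\lambda\in(0,1/2]$ with $\lambda\sup_n\|y_n-v\|\le\delta$. The point $w=(1-\lambda)v+\lambda y_i$ is admissible throughout $[i,j]$. By (3.1),
$$\phi(w,x_j)-\phi(w,x_i)\le M_0A(i,j),$$
with one constant $M_0$ for all $\|w-v\|\le\delta$. The left side is affine in $w$. Since $d_i\to0$, we have $\phi(y_i,x_j)-\phi(y_i,x_i)\ge\varepsilon^2/(2\mu)$ for large $i$. Therefore
$$\phi(v,x_j)-\phi(v,x_i)\le2M_0A(i,j)-\frac{\lambda\varepsilon^2}{2\mu}.$$
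Between these subintervals, $\phi(v,x_n)$ increases by at most $M_0\alpha_n$ at step $n$. So an index interval with $A\le1$ contains at most $2\mu\big(2M_0+\sup_n\phi(v,x_n)\big)/(\lambda\varepsilon^2)$ of them. ∎

**Theorem 3.13** Let Assumptions 3.1–3.3 hold, let $E$ have property (W), and suppose that $\|x_n-y_n\|\to0$.

(a) The closed convex hull $K$ of the weak cluster points of $\{x_n\}$ meets $\Gamma$.

(b) Suppose in addition that some $v\in\Gamma$ has the following property: for every $\varepsilon>0$ there is $\delta>0$ such that
$$\langle Fy,y-v\rangle\ge\delta\|Fy\|\qquad\text{for }y\in C,\ \varepsilon\le\|y-v\|\le1/\varepsilon. \tag{3.10}$$
Then $x_n\to x^*$ in norm.

**Proof:** (a) The set $K$ is a nonempty weakly compact subset of $C$. Suppose that it misses $\Gamma$. Choose $0<\varrho<\operatorname{dist}(K,\Gamma)$ and put $K'=\{x\in C:\operatorname{dist}(x,K)\le\varrho\}$. By Lemma 2.4 there is $v\in K'$ with $\langle Fv,x-v\rangle\ge0$ for all $x\in K'$.

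Since $v\notin\Gamma$, some $y\in C$ satisfies $\langle Fv,y-v\rangle<0$. For a small fixed $t>0$ we have $(1-t)K+ty\subset K'$. Hence
$$\inf_{x\in K}\langle Fv,x-v\rangle\ge-\frac t{1-t}\langle Fv,y-v\rangle>0,$$
and so $\liminf\langle Fv,y_n-v\rangle>0$. Since $F$ is continuous and $\{y_n\}$ is bounded, there are $\delta>0$ and $n_1$ such that $\langle Fw,y_n-w\rangle>0$ whenever $\|w-v\|\le\delta$ and $n\ge n_1$. By pseudomonotonicity, all such $w\in C$ are admissible at every $n\ge n_1$. Lemma 3.12 and Theorem 3.10 give $x_n\to x^*$. Then $K=\{x^*\}$, a contradiction.

(b) Inequality (3.10) implies $\langle Fy,y-w\rangle\ge0$ for the same points $y$ whenever $\|w-v\|\le\delta$. Since $\{y_n\}$ is bounded and $d_n\to0$, Lemma 3.12 and Theorem 3.10 apply. ∎

**Remark 3.14** Condition (3.10) holds if $F=gB$, where $g$ is a positive function and $B$ is strongly monotone and bounded on bounded sets. In this class, weak limits of approximate solutions need not be solutions. For example, on $C=\ell_2$ with its standard basis take $Fx=g(x)x$, where
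$$g(x)=\min\Big\{\frac1{1+\|x\|},\ \inf_{n\ge2}\Big(\frac1n+\|x-e_1-e_n\|\Big)\Big\}.$$
Then $F(e_1+e_n)\to0$, while $e_1+e_n\rightharpoonup e_1\notin\Gamma$. So the usual identification of weak limits cannot give (b).

Finally, we show that Corollary 3.11(b), (c) and Theorem 3.13(a) are sharp.

**Theorem 3.15** Let $\alpha_n=1-\sqrt{n/(n+1)}$, $\sigma\in(0,1)$ and $\tau_1>0$, and let $0<\Lambda_n\to\infty$. There are a separable Hilbert space $H$, a point $x_1\in H$ and a Lipschitzian pseudomonotone operator $F:H\to H$ with the following properties. For $C=H$ we have $\Gamma\neq\emptyset$, and Algorithm 3.4 satisfies
$$\|x_n-y_n\|\to0,\qquad\|x_{n+1}-x_n\|+\|x_n-y_n\|=o(\Lambda_n\alpha_n),$$
but no weak cluster point of $\{x_n\}$ belongs to $\Gamma$.

**Proof:** We first prescribe the orbit and then construct an operator $F=gB$ that generates it.

**Step 1: the operator $B$.** On $[-1,1]$ let $d\nu_0=(1-|\omega|)\,d\omega$, and let $\nu$ be $\nu_0$ plus a unit mass at $\omega=1$. Regard $H=L^2(\nu;\mathbb C)\times\mathbb R$ as a real Hilbert space. Put
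$$S(f,t)=(i\omega f,0),\qquad b=(-i\mathbf 1_{\{1\}},-1),\qquad Bx=Sx+(\langle b,x\rangle-3)_+\,b .$$
Here $S$ is skew, $\|S\|=1$, and $\langle b,(f,t)\rangle=-\operatorname{Im}f(1)-t$. So $B$ is monotone and Lipschitzian, and its zero set is $\{0\}\times[-3,\infty)$.

**Step 2: the orbit.** For $k\ge1$ let $N_k=100^k$, and let $R_k$ be the largest nonnegative multiple of $2\pi$ not exceeding $\min\{\sigma k,\inf_{n\ge N_k}\sqrt{\Lambda_n}\}$. Then $R_k\to\infty$. Define
$$\gamma_n^0=\frac{R_k}{N_k}\Big(1-\cos\frac{2\pi n}{N_k}\Big)\qquad(N_k\le n<2N_k),$$
and $\gamma_n^0=0$ for all other $n$. The sum of $\gamma_n^0$ over the $k$-th block is $R_k$. For $n\ge2$ put $\gamma_n=\gamma_n^0+\sigma2^{-n}$. Then
$$0<\gamma_n\le\sigma,\qquad\gamma_n=O\Big(\frac{\min\{\log n,\sqrt{\Lambda_n}\}}n\Big),\qquad|\gamma_{n+1}-\gamma_n|=O\Big(\frac{\log n}{n^2}\Big). \tag{3.11}$$

Set $x_1=(1,0)$, $y_1=x_1-4Bx_1$ and $z_1=x_1-\frac16By_1$. For $n\ge2$ set
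$$y_n=x_n-\gamma_nSx_n,\qquad z_n=x_n-\gamma_nSy_n,$$
and for all $n\ge1$ set $x_{n+1}=\alpha_nx_1+(1-\alpha_n)z_n$. Write $x_n=(f_n,t_n)$.

Since $By_1=(i\omega+4\omega^2-i\mathbf 1_{\{1\}},-1)$, we have $|f_2|\le2$ and $t_2>0$. For $n\ge2$,
$$f_{n+1}=\alpha_n+(1-\alpha_n)(1-i\gamma_n\omega-\gamma_n^2\omega^2)f_n,\qquad t_n=t_2\sqrt{2/n}. \tag{3.12}$$
As $|1-i\theta-\theta^2|\le1$ for $|\theta|\le1$, we get $|f_n|\le2$. The first component of $y_n$ then has modulus at most $2\sqrt2<3$. Hence $Bx_n=Sx_n$ and $By_n=Sy_n$ for $n\ge2$. Moreover,
$$\|x_{n+1}-x_n\|+\|x_n-y_n\|=O(\alpha_n+\gamma_n),$$
which tends to zero and is $o(\Lambda_n\alpha_n)$ by (3.11).

**Step 3: cluster points.** Put
$$s_n=\sum_{j<n}\gamma_j^0,\qquad p_{n,j}=\frac{\sqrt j-\sqrt{j-1}}{\sqrt n},\qquad\tilde f_n(\omega)=\sum_{j=1}^np_{n,j}\,e^{-i\omega(s_n-s_j)} .$$
The weights $p_{n,j}$ sum to 1, and $\tilde f_{n+1}=\alpha_n+(1-\alpha_n)e^{-i\omega\gamma_n^0}\tilde f_n$. Comparison with (3.12) gives
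$$\|f_{n+1}-\tilde f_{n+1}\|_\infty\le(1-\alpha_n)\|f_n-\tilde f_n\|_\infty+2\gamma_n^2+2^{-n}.$$
Since $\gamma_n^2=o(\alpha_n)$, Lemma 2.5 shows that $\|f_n-\tilde f_n\|_\infty\to0$.

We have $s_j\in2\pi\mathbb Z$ unless $j\in\bigcup_k(N_k,2N_k]$. As a function of $n$, the total weight of this union increases during each block and decreases between blocks. At $n=2N_k$ it is at most $\frac{10}9(1-2^{-1/2})<\frac13$. Hence $|\tilde f_n(1)|\ge1/3$ for all $n$. Evaluation at the atom $1$ is a continuous map of finite rank, so every weak cluster point $(f,t)$ of $\{x_n\}$ satisfies $|f(1)|\ge1/3$. No such point is a zero of $B$.

Next let $N_k\le n<N_{k+1}$ with $k\ge3$, and put $T_n=s_n-s_{N_{k-1}}$. Then $T_n\ge R_{k-1}\to\infty$. The indices $2N_{k-2}<j\le N_{k-1}$ all satisfy $s_n-s_j=T_n$, and their total weight is at least $(10-\sqrt2)/1000>1/200$. The function
$$\int e^{i\omega s}\,d\nu_0=\Big(\frac{\sin(s/2)}{s/2}\Big)^2$$
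is nonnegative and equals 1 at $s=0$. Hence $\int\tilde f_ne^{i\omega T_n}\,d\nu_0\ge1/200$. By the Riemann–Lebesgue lemma, $\{f_n\}$ has no subsequence converging in $L^2(\nu_0)$. Consequently the bounded set $P=\{x_n,y_n:n\ge1\}$ has no accumulation point in norm.

**Step 4: the factor $g$.** Put $g(x_1)=4/\tau_1$ and $g(y_1)=1/(6\tau_1)$. These values determine $Fx_1$ and $Fy_1$, and hence $\tau_2>0$. For $n\ge2$ put $g(x_n)=g(y_n)=\gamma_n/\tau_2$. This is consistent, because $x_n$ and $y_n$ have the same last coordinate $t_n$, and the numbers $t_n$, $n\ge2$, are positive and distinct.

By (3.11) and (3.12), $|\gamma_{n+1}-\gamma_n|=O(t_n-t_{n+1})$. Thus $|\gamma_n-\gamma_m|=O(|t_n-t_m|)$ uniformly in $m,n\ge2$. Since $x_1$ and $y_1$ are isolated in $P$, the function $g$ is Lipschitzian on $P$, with some constant $K_0>0$. Extend it by
$$g(x)=\min\Big\{\inf_{x'\in P}\big(g(x')+K_0\|x-x'\|\big),\ \frac{K_1}{1+\|x\|}\Big\},$$
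where $K_1$ is so large that the values on $P$ are unchanged. The extension is Lipschitzian. It is positive because $P$ is closed, and it equals $K_1/(1+\|x\|)$ outside a ball.

Therefore $F=gB$ is Lipschitzian on $H$. As a positive multiple of a monotone operator it is pseudomonotone, and $\Gamma$ is the zero set of $B$. For $n\ge2$,
$$\tau_2\|Fx_n-Fy_n\|=\gamma_n\|S(x_n-y_n)\|\le\sigma\|x_n-y_n\| .$$
By induction, $\tau_n=\tau_2$ for all $n\ge2$, and Algorithm 3.4 generates the prescribed orbit. ∎

**Remark 3.16** Theorem 3.8 holds in $L_p[0,1]$ for $1<p<2$. These spaces lack property (W), which we used through Lemma 2.7, and we do not know whether Theorems 3.10 and 3.13 hold in them.
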